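# UNLABELED EXAMPLES ARE WORTH ONE POWER OF THE DIMENSION WHEN THE CLASSES ARE GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labeled examples are needed to classify patterns drawn from a mixture of $k$ Gaussians in $\mathbb R^N$, each component belonging to one of two classes. The weights, means and covariances are unknown, and no separation is assumed. To come within $\epsilon$ of the Bayes error takes about $kN^2/\epsilon^2$ labels if there are no unlabeled examples, and about $k/\epsilon^2$ if the mixture density is known. We show that with polynomially many unlabeled examples the answer is $kN/\epsilon^2$, up to logarithmic factors, for well-conditioned covariances and $C\log N\le k\le\sqrt N$. The drop from $N^2$ to $N$ occurs when the unlabeled sample is about quadratic in $N$. A further saving by a factor $t\le k$ requires exponentially many unlabeled examples in $t$. With no assumption on the covariances, a polynomial unlabeled sample still makes the label complexity nearly linear in $N$. For fixed $\epsilon$, a quasi-polynomial one brings it down to $O(kN\log^3k)$ for all $k$ and $N$.

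## 1 INTRODUCTION

Consider a two-class problem in $\mathbb R^N$ in which each class is a mixture of Gaussians. A *model* $\theta$ consists of probabilities $w_1,\dots,w_k$, nondegenerate Gaussian densities $g_i=\mathcal N(\mu_i,\Sigma_i)$, and labels $y_i\in\{-1,1\}$. Nature picks an index $i$ with probability $w_i$, draws $x$ from $g_i$, and attaches the label $y=y_i$. We write $P_\theta$ for the law of $(x,y)$ and
$$f_\theta=\sum_{i=1}^k w_ig_i$$
for the density of $x$. Components may overlap or coincide, weights may vanish, and the means are unrestricted.

The learner receives $m$ labeled and $n$ unlabeled examples, all independent. Its side information is that $\theta$ lies in $\mathcal M_B$, the set of models whose covariances have all eigenvalues in $[1/B,B]$. Here $B\ge2$, and $B=\infty$ means no restriction. Let $m^*(n)$ be the least $m$ for which some learner achieves
$$\mathbb E\,P_{\rm error}\le P_{\rm Bayes}+\epsilon\qquad\text{for all }\theta\in\mathcal M_B. \tag{1}$$
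Let $m^*(\infty)$ be the same quantity when $f_\theta$ is given exactly. The function $m^*$ is the answer, for this family, to Cover's question about the relative worth of the two kinds of example.

The classical way to use unlabeled examples is to identify the components from them, and to spend labels only on naming the components. Castelli and Cover [2, 3] analyzed this when the mixture density or the class densities are known. Ratsaby and Venkatesh [1] gave finite-sample bounds for two Gaussians with unit covariance, and found that polynomially many unlabeled examples remove the dimension from the number of labels. For two symmetric Gaussians the tradeoff has since been determined by Lelarge and Miolane [4] and by Ţifrea et al. [5]. For many components, Dan et al. [6] bound the excess error in terms of the error in the estimated mixing measure.

That approach is very expensive when $k$ is large. Gaussian mixtures are identifiable [7], but recovering overlapping components can take exponentially many examples in $k$ [8]. Accordingly, the separation-free recovery guarantees in [9, 10, 11, 12] are polynomial only for fixed $k$. The density itself is much cheaper: Ashtiani et al. [13] learn it from polynomially many examples. So the natural question is what an approximate density is worth to a learner who cannot recover the components. We know of no earlier bound for this family that improves on the supervised label complexity with $n$ subexponential in $k$.

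We show that it is worth one power of the dimension. For fixed $B$ and $C\log N\le k\le\sqrt N$, our results give the following picture, with logarithmic factors suppressed.

| Unlabeled examples | Labels needed | What the labels must reveal in the hardest case |
|---|---|---|
| fewer than $kN^2/\epsilon^4$ | $kN^2/\epsilon^2$ | covariances |
| any polynomial number above $N^2(k/\epsilon)^C$ | $kN/\epsilon^2$ | means |
| infinitely many | $k/\epsilon^2$ | class weights |

The middle row is the main result. Its upper bound rests on a structural fact: all the ways of decomposing an approximately known density into $k$ Gaussians can be described with about one vector per component.

Throughout, $k\ge2$, $N\ge3$, and $\epsilon$ is below a small absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_1$ for the $L^1$ norm.

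## 2 PURELY LABELED SAMPLE AND KNOWN DENSITY

We first record the two ends of the tradeoff. We use the following result of Ashtiani et al. [13]. For $0<\tau\le\epsilon$, an arbitrary mixture of $k$ Gaussians in $\mathbb R^N$ can be estimated to within $\tau$ in $L^1$, with probability at least $1-\epsilon/4$, from
$$n_0(\tau)=C\,kN^2\tau^{-2}\log^C(kN/\tau) \tag{2}$$
examples. If the mixture comes from $\mathcal M_B$, we may assume that the estimate does too, by passing to a nearly closest member.

**Theorem 1** *Let $2\le B\le\infty$. If $0\le n\le c\,kN^2/\epsilon^4$, then*
$$\frac{c\,kN^2}{\epsilon^2}\le m^*(n)\le\frac{C\,kN^2}{\epsilon^2}\log^C\frac{kN}{\epsilon}.$$
*If the mixture density is known, then $c\,k/\epsilon^2\le m^*(\infty)\le C\,k/\epsilon^2$.*

Both upper bounds are routine. For the first, apply [13] to each class and use the plug-in rule. A class of probability $p\ge c\epsilon$ receives about $pm$ examples, so its density is learned to within $c\epsilon/\sqrt p$, and this error enters with weight $p$. A rarer class can be ignored.

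For the second, $f_\theta$ determines its distinct components of positive weight [7]. The Bayes rule is the sign of a linear combination of these at most $k$ known functions. Such rules have VC dimension at most $k$, so minimizing the empirical error gives expected excess error $C\sqrt{k/m}$.

The lower bounds are proved in Section 4.6.

## 3 MIXED SAMPLE

Our learner uses the unlabeled examples to draw up a list of decision rules, and the labels to choose from it. This use of a cover is standard (cf. Balcan and Blum [14]). The work lies in showing that the list is short.

**Algorithm L** Fix an accuracy $\tau\le\epsilon$.

1. From $n_0(\tau)$ unlabeled examples, compute an estimate $\hat f=\sum_{j\le k}\hat w_j\hat g_j$ of the mixture density as in (2).
2. Let $\mathcal F=\{\theta\in\mathcal M_B:\|f_\theta-\hat f\|_1\le\tau\}$. Split $\mathcal F$ into as few cells as possible so that $\|P_\theta-P_{\theta'}\|_1\le\epsilon/2$ within each cell. List the Bayes rule of one model from each cell.
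3. Return the listed rule that makes the fewest mistakes on the labeled examples.

**Theorem 2** *Suppose $B<\infty$. Given*
$$n\ge N^2\Big(\frac{kB\log N}{\epsilon}\Big)^{C}$$
*unlabeled examples and*
$$m\ge\frac{C\,(kN+k^3)}{\epsilon^2}\log\frac{kB}{\epsilon}$$
*labeled examples, Algorithm L with a suitable $\tau$ achieves (1).*

The saving does not depend on the covariances being well conditioned, or on $k$ being small.

**Theorem 3** *Let $B=\infty$. Algorithm L with a suitable $\tau$ achieves (1) in each of the following cases:*

$$\text{(a)}\qquad n\ge\Big(\frac{kN}{\epsilon}\Big)^C,\qquad m\ge\frac{C\,(k^2N+k^3)}{\epsilon^2}\log\frac{kN}{\epsilon};$$

$$\text{(b)}\qquad n\ge N^2(\log N)^C\exp\Big(\frac{C}{\epsilon^{2}}\log^2\frac k\epsilon\Big),\qquad m\ge\frac{C\,kN}{\epsilon^4}\log^3\frac k\epsilon .$$

No learner can do much better without a vastly larger unlabeled sample.

**Theorem 4** *Let $2\le B\le\infty$. For every $1\le n\le\epsilon^{-k}$,*
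$$m^*(n)\ge\frac{c\,kN}{\epsilon^2}\Big(1+\frac{\log n}{\log(1/\epsilon)}\Big)^{-1}.$$

The main tool for Theorems 2 and 3(a) is Proposition 1 below. It says that the fourth moments determine all the components stably, up to $O(k)$ vectors and $O(k^3)$ scalars. The idea of projecting slices of the fourth moment tensor away from a few covariance columns is due to Ge, Huang and Kakade [15], who use it for randomly perturbed mixtures. Bakshi et al. [9] recover each covariance of a worst-case mixture from such slices, up to an error whose rank is polynomial in $k$. To match Theorem 4 we need only $O(k)$ unknown vectors in total, with no genericity assumption.

Theorem 3(b) has a different proof, which uses only that $w_ig_i\le f_\theta$.

Theorem 4 uses the quadrature construction of Diakonikolas, Kane and Stewart [16]. The same construction gives lower bounds for parameter estimation in Wu and Yang [17] and, in high dimension, in Bui [11].

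## 4 PROOFS

### 4.1 Reduction to Counting Cells

Suppose that step 2 of Algorithm L always produces at most $e^H$ cells. With probability at least $1-\epsilon/4$, the true model lies in $\mathcal F$. In that event it is within $\epsilon/2$ in $L^1$ of a listed model, whose Bayes rule therefore has excess error at most $\epsilon/2$. By Hoeffding's maximal inequality, step 3 adds at most $\sqrt{H/(2m)}$ in expectation. Hence (1) holds once
$$n\ge n_0(\tau),\qquad m\ge 8H/\epsilon^2. \tag{3}$$

It remains to bound $H$. We call the logarithm of the number of cells the *cost* of a splitting, so that the costs of successive splittings add. To *round* a quantity to precision $h$ is to split so that it varies by at most $h$ in each cell. Rounding a vector of length at most $R$ in $\mathbb R^d$ costs at most $d\log(1+4R/h)$.

We need some standard Gaussian formulas. For $g=\mathcal N(\mu,\Sigma)$, $g'=\mathcal N(\mu',\Sigma')$ and $\bar\Sigma=(\Sigma+\Sigma')/2$, the Bhattacharyya distance $D(g,g')=-\log\int\sqrt{gg'}$ is
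$$D(g,g')=\tfrac18(\mu-\mu')^T\bar\Sigma^{-1}(\mu-\mu')+\tfrac12\log\det\bar\Sigma-\tfrac14\log\det\Sigma-\tfrac14\log\det\Sigma'. \tag{4}$$
Write $\phi=\mathcal N(0,I)$ and $F=(\Sigma-I)(\Sigma+I)^{-1}$. Then (4) gives
$$D(g,\phi)=\tfrac14\mu^T(I+\Sigma)^{-1}\mu-\tfrac14\log\det(I-F^2). \tag{5}$$
Finally,
$$\|g-\phi\|_1\le C\big(|\mu|+\min\{\|\Sigma-I\|,\|\Sigma^{-1}-I\|\}\big). \tag{6}$$
This follows from Pinsker's inequality when the right side is small, and is trivial otherwise. Both $D$ and the $L^1$ distance are invariant under affine changes of coordinates.

### 4.2 What the Fourth Moments Determine

Fix $R\ge2$. A *configuration* is a list $\omega=(p_i,a_i,A_i)_{i\le k}$ of numbers $p_i\ge0$ with $\sum p_i\le1$, vectors $a_i\in\mathbb R^N$ with $|a_i|\le R$, and symmetric matrices with $\|A_i\|\le R$. Let $M(\omega)$ be the tensor of fourth derivatives at $v=0$ of
$$\sum_ip_i\exp\big(a_i^Tv+\tfrac12v^TA_iv\big).$$
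Explicitly, component $i$ contributes to $M(\omega)(v_1,\dots,v_4)$ one term for each of the ten partitions of $\{1,2,3,4\}$ into singletons and pairs. The term is $p_i$ times a factor $a_i^Tv_r$ for each singleton $\{r\}$ and a factor $v_r^TA_iv_s$ for each pair $\{r,s\}$. In particular $\|M(\omega)\|\le10R^4$. If the $A_i$ are covariances, $M(\omega)$ is the fourth moment tensor of $\sum p_i\,\mathcal N(a_i,A_i)$.

**Proposition 1** *Fix a configuration $\hat\omega$, a number $0<\eta\le1$, and a nonempty set $\mathcal I\subseteq\{1,\dots,k\}$. The configurations with $\|M(\omega)-M(\hat\omega)\|\le\eta$ can be split, at cost*
$$C\,(kN+k^2|\mathcal I|)\log(kR/\eta),$$
*so that any two configurations $\omega,\omega'$ in one cell satisfy, for all $i\in\mathcal I$,*
$$|p_i-p_i'|\le\eta,\qquad|a_i-a_i'|\le\eta,\qquad\sqrt{p_i}\,\|A_i-A_i'\|\le CkR\,\eta^{1/4}.$$

The proof uses two lemmas. The first is a quantitative form of a classical argument about spaces of matrices (Flanders [18]; cf. Meshulam and Šemrl [19]).

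**Lemma 1** *Let $\mathcal S$ be a linear space of operators on a Euclidean space $V$, with $\dim\mathcal S\le K$. Let $T$ be a linear map from $V$ to a Euclidean space. There is a vector $z\in V$ such that, with $\Pi$ the orthogonal projection onto $(\mathcal Sz)^\perp$,*
$$|Tz|\le\sqrt{18K}\,\|T\|,\qquad\|\Pi S\|\le\sqrt{3K}\,|Sz|\quad\text{for all }S\in\mathcal S.$$

*Proof.* Let $\rho=\max_z\dim\mathcal Sz\le K$. If $\rho=0$, take $z=0$. Otherwise choose $S_1,\dots,S_\rho\in\mathcal S$ such that
$$\Omega(z)=S_1z\wedge\dots\wedge S_\rho z$$
is not identically zero. The coordinates of $\Omega$ are polynomials of degree $\rho$.

Let $z$ be standard Gaussian in $V$. For a polynomial $q$ of degree at most $\rho$ and a unit vector $e$, the Hermite expansion and the three-term recurrence give
$$\mathbb E|\nabla q|^2\le\rho\,\mathbb Eq^2,\qquad\mathbb E\,(e^Tz)^2q^2\le(\sqrt\rho+\sqrt{\rho+1})^2\,\mathbb Eq^2\le6\rho\,\mathbb Eq^2.$$
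Now reweight the Gaussian law by $|\Omega(z)|^2$. Under the new law, $\sum_a|\partial_a\Omega|^2/|\Omega|^2$ has mean at most $\rho$, and $|Tz|^2$ has mean at most $6\rho\|T\|^2$. Here $\partial_a$ are the derivatives along an orthonormal basis $e_a$ of $V$. By Markov's inequality, some $z$ satisfies
$$\Omega(z)\ne0,\qquad\sum_a|\partial_a\Omega(z)|^2\le3\rho\,|\Omega(z)|^2,\qquad|Tz|^2\le18\rho\,\|T\|^2.$$

Fix this $z$. A change of basis in the span of $S_1,\dots,S_\rho$ multiplies $\Omega$ by a constant, so we may assume that the vectors $S_lz$ are orthonormal. They span $\mathcal Sz$, because $\rho$ is maximal. The derivative $\partial_a\Omega(z)$ is a multiple of $\Omega(z)$ plus
$$\sum_lS_1z\wedge\dots\wedge\Pi S_le_a\wedge\dots\wedge S_\rho z.$$
These terms are orthogonal to each other and to $\Omega(z)$, and the $l$th has norm $|\Pi S_le_a|$. Summing over $a$ gives $\sum_l\|\Pi S_l\|^2\le3\rho$.

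Any $S\in\mathcal S$ can be written as $\sum_lc_lS_l+S_0$, where $S_0z=0$ and $\sum c_l^2=|Sz|^2$. By maximality of $\rho$, we have $\Omega(v)\wedge S_0v=0$ for all $v$. Differentiating at $v=z$ gives $\Omega(z)\wedge S_0e=0$ for all $e$, that is, $\Pi S_0=0$. The Cauchy–Schwarz inequality now gives $\|\Pi S\|\le\sqrt{3\rho}\,|Sz|$. ∎

**Lemma 2** *Consider a family of $k$-tuples $(b_1,\dots,b_k)$ of vectors of length at most $R$ in a Euclidean space. Suppose the operators $\sum_ib_ib_i^T$ are pairwise within $\zeta$ in operator norm. Then the family can be split, at cost $k|\mathcal I|\log(1+2R/\sqrt\zeta)$, so that each $b_i$ with $i\in\mathcal I$ varies by at most $4\sqrt\zeta$ in a cell.*

*Proof.* Let $U$ be the span of one fixed tuple. For any tuple in the family and any unit vector $e\perp U$, we have $\sum_i(e^Tb_i)^2\le\zeta$. So every $b_i$ is within $\sqrt\zeta$ of $U$. For $i\in\mathcal I$, round the projection of $b_i$ onto $U$ to precision $2\sqrt\zeta$. ∎

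*Proof of Proposition 1.*

**Step 1: a subspace on which the fourth moments simplify.** Fix $\omega$ and put $\Delta=M(\omega)-M(\hat\omega)$. Index the $K=2k$ components of $\omega$ and $\hat\omega$ together by $l$. Give them signed weights $\nu_l$, equal to $p_i$ for $\omega$ and $-\hat p_j$ for $\hat\omega$.

Let $V$ be the orthogonal complement of all the $a_l$. Let $S_l$ be the compression of $A_l$ to $V$, and let $\mathcal S$ be the span of the $S_l$. Apply Lemma 1 with $Tz=\Delta(z,\cdot,\cdot,\cdot)$, for which $\|T\|\le\eta$. Put $W=V\cap(\mathcal Sz)^\perp$. This subspace has codimension at most $4k$ in $\mathbb R^N$. Let $\Pi$ be the projection onto $W$, and put $\Gamma_l=\Pi A_l\Pi$.

Take $z'\in V$ and $x,x'\in W$. All of $z,z',x,x'$ are orthogonal to every $a_l$, and $z^TA_lx=z^TA_lx'=0$. So only one of the ten partitions contributes to $\Delta(z,z',x,x')$, and
$$\Delta(z,z',\Pi\,\cdot,\Pi\,\cdot)=\sum_l\nu_l\langle S_lz,z'\rangle\,\Gamma_l .$$

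Let $Y$ be any matrix with $\|Y\|=1$. By Lemma 1, the rule $Sz\mapsto\langle\Pi S\Pi,Y\rangle$ defines a linear functional on $\mathcal Sz$ of norm at most $\sqrt{3K}$. Let $z'\in\mathcal Sz$ represent it. Then
$$\Big\|\sum_l\nu_l\langle\Gamma_l,Y\rangle\Gamma_l\Big\|\le|Tz|\,|z'|\le\sqrt{54}\,K\eta\le16k\eta.$$
Writing $\Gamma\otimes\Gamma$ for the operator $Y\mapsto\langle\Gamma,Y\rangle\Gamma$, we have shown that
$$\Big\|\sum_ip_i\,\Gamma_i\otimes\Gamma_i-\sum_j\hat p_j\,(\Pi\hat A_j\Pi)\otimes(\Pi\hat A_j\Pi)\Big\|_{\rm op}\le16k\eta. \tag{7}$$

Choose an orthonormal basis $u_1,\dots,u_d$ of $W^\perp$, where $d\le4k$. Put $b_{ir}=\Pi A_iu_r$. Then $\Pi=I-\sum_ru_ru_r^T$ and
$$A_i=\Gamma_i+\sum_r\big(b_{ir}u_r^T+u_rb_{ir}^T\big)+\sum_{r,s}(u_r^TA_iu_s)\,u_ru_s^T. \tag{8}$$
Since $\Pi a_i=0$, we also have
$$M(\omega)(u_r,u_r,\Pi\,\cdot,\Pi\,\cdot)=\sum_ip_i\big[(a_i^Tu_r)^2+u_r^TA_iu_r\big]\Gamma_i+2\sum_ip_i\,b_{ir}b_{ir}^T. \tag{9}$$
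We make one such choice of $W$ and $u_1,\dots,u_d$ for each $\omega$.

**Step 2: rounding the vectors.** Split according to $d$. Then round the following quantities to precision $\eta/(kR)^{C}$:

- the vectors $a_i$ and $u_r$, for all $i$ and $r$;
- the numbers $\sqrt{p_i}$ and $u_r^TA_iu_r$, for all $i$ and $r$;
- the numbers $u_r^TA_iu_s$, for $i\in\mathcal I$ and all $r,s$.

There are at most $5k$ vectors and $Ck^2|\mathcal I|$ numbers, so the cost is within the stated bound. This is the only step whose cost involves $N$.

The expressions in (7)–(9) are Lipschitz in the rounded quantities, with constants polynomial in $k$ and $R$ and independent of $N$. We take $C$ large enough that the variation of the rounded quantities within a cell changes each expression by at most $\eta$.

**Step 3: the blocks $\Gamma_i$.** The second sum in (7) depends on $\omega$ only through $\Pi$. Hence the first sum varies by at most $33k\eta$ within a cell. Apply Lemma 2 in each cell to the tuples $(\sqrt{p_i}\,\Gamma_i)_{i\le k}$, taking all $k$ indices. At cost $Ck^2\log(kR/\eta)$, every $\sqrt{p_i}\,\Gamma_i$ now varies by at most $C\sqrt{k\eta}$.

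**Step 4: the vectors $b_{ir}$.** Within a cell, the left side of (9) varies by at most $3\eta$. By Step 3, the first sum on the right varies by at most
$$\eta+C\sum_i\sqrt{p_i}\,R^2\sqrt{k\eta}\le CkR^2\sqrt\eta.$$
So $\sum_ip_ib_{ir}b_{ir}^T$ varies by at most $CkR^2\sqrt\eta$. For each $r$, apply Lemma 2 to the tuples $(\sqrt{p_i}\,b_{ir})_{i\le k}$. At total cost $Ck^2|\mathcal I|\log(kR/\eta)$, every $\sqrt{p_i}\,b_{ir}$ with $i\in\mathcal I$ now varies by at most $C\sqrt k\,R\,\eta^{1/4}$.

Multiply (8) by $\sqrt{p_i}$ and use the orthonormality of the at most $4k$ vectors $u_r$. It follows that $\sqrt{p_i}A_i$ varies by at most $CkR\,\eta^{1/4}$ for $i\in\mathcal I$. Since $\sqrt{p_i}$ and $a_i$ were rounded in Step 2, the proposition follows. ∎

### 4.3 Bounded Covariances: Proof of Theorem 2

Rescale so that every covariance satisfies $B^{-2}I\preceq\Sigma\preceq I$. As in [9, 10], we group overlapping components and compare Hermite moments within each group.

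**Grouping.** Put $\operatorname{dist}(g,g')=|\mu-\mu'|+\|\Sigma-\Sigma'\|$. The function $-\log\det$ is $1$-strongly convex on $\{0\prec\Sigma\preceq I\}$, so (4) gives
$$D(g,g')\ge\tfrac18|\mu-\mu'|^2+\tfrac1{16}\|\Sigma-\Sigma'\|^2\ge\tfrac1{32}\operatorname{dist}(g,g')^2.$$
Given $\theta\in\mathcal F$, form a graph on the $2k$ components of $f_\theta$ and $\hat f$. Join two of them if their distance is at most $L=\sqrt{32\log(k^2/\tau)}$. Call the connected pieces *clusters*. Each cluster has diameter at most $R=2kL$.

Fix a cluster, and write $f_\theta-\hat f=h_1+h_2$, where $h_1$ collects the terms in the cluster. Pointwise, $|h_1|\le|h_1+h_2|+\sqrt{|h_1||h_2|}$. At most $k^2$ pairs of components have exactly one member in the cluster, and each such pair has $\int\sqrt{gg'}\le\tau/k^2$. Therefore
$$\|h_1\|_1\le2\tau. \tag{10}$$

Split $\mathcal F$ according to the labels $y_i$ and the partition of the $2k$ indices into clusters. This costs $Ck\log k$. By (10), a cluster with no component of $\hat f$ has weight at most $2\tau$.

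**Moments within a cluster.** In any other cluster, let $\mathcal N(\mu_0,\Sigma_0)$ be the first component of $\hat f$. Represent each member $g=\mathcal N(\mu,\Sigma)$ by its weight, $a=\mu-\mu_0$ and $A=\Sigma-\Sigma_0$. This gives a configuration $\omega$ for $\theta$ and a fixed configuration $\hat\omega$ for $\hat f$. We pad both with zeros so that their length is the size of the cluster.

For a symmetric 4-tensor $Y$ with $\|Y\|=1$, define the polynomial
$$q(x)=\langle Y,\nabla_v^4\rangle\exp\big(v^T(x-\mu_0)-\tfrac12v^T\Sigma_0v\big)\Big|_{v=0}.$$
Under $g$, the exponential has mean $\exp(a^Tv+\frac12v^TAv)$. Hence $\int q\,h_1=\langle Y,M(\omega)-M(\hat\omega)\rangle$. Similarly, $\int q^2g$ is obtained by applying $\langle Y,\nabla_v^4\rangle\langle Y,\nabla_{v'}^4\rangle$ at the origin to
$$\exp\big(a^T(v+v')+\tfrac12v^TAv+\tfrac12v'^TAv'+v^T\Sigma v'\big).$$
The result is a bounded number of terms. In each, the two copies of $Y$ are contracted with copies of $a$ and $A$, and their remaining indices are paired through $\Sigma$. Since $\|\Sigma\|_{\rm op}\le1$, each term is at most $R^8$ in absolute value. By (10) and the Cauchy–Schwarz inequality,
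$$\|M(\omega)-M(\hat\omega)\|\le\sup_Y\|h_1\|_1^{1/2}\Big(\int q^2|h_1|\Big)^{1/2}\le CR^4\sqrt\tau=:\eta .$$

**Counting.** Apply Proposition 1 to each cluster, with $\mathcal I$ the set of all indices. The cluster sizes sum to $2k$, so the total cost is at most $C(kN+k^3)\log(kR/\eta)$. By (6), two models in one cell satisfy
$$\|P_\theta-P_{\theta'}\|_1\le4k\tau+\sum_i\big(|w_i-w_i'|+w_i\|g_i-g_i'\|_1\big)\le CB^2k^2R\,\eta^{1/4}\le CB^2k^4\tau^{1/8}\log\frac k\tau .$$
Here the sum runs over the clusters that contain a component of $\hat f$, and $4k\tau$ accounts for the others.

For $\tau=(\epsilon/kB)^C$ with $C$ large, we have $\eta\le1$ and the last expression is at most $\epsilon/2$. Thus $H\le C(kN+k^3)\log(kB/\epsilon)$, and (3) gives Theorem 2. ∎

### 4.4 Arbitrary Covariances: Proof of Theorem 3(a)

We begin with two reductions that will also serve for part (b). Put $\alpha=\epsilon/(16k)$, assume $\tau\le\alpha/2$, and call a component *heavy* if $w_i\ge\alpha$.

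**One component at a time.** Split $\mathcal F$ according to the labels and the set of heavy indices, and round the weights to precision $\alpha$. This costs $Ck\log(k/\epsilon)$. It now suffices to split further, for each heavy $i$, so that $g_i$ varies by at most $\epsilon/4$ in $L^1$. For then
$$\|P_\theta-P_{\theta'}\|_1\le3k\alpha+\epsilon/4\le\epsilon/2.$$

**Choice of coordinates.** Let $i$ be heavy. Since $\alpha g_i\le f_\theta$,
$$\int(\alpha g_i-\hat f)_+\le\tau. \tag{11}$$
Hence $\alpha/2\le\int\min(\alpha g_i,\hat f)\le\sum_j\int\sqrt{g_i\hat g_j}$, and some $j$ has $D(g_i,\hat g_j)\le\log(2k/\alpha)$. Split according to the first such $j$, and use coordinates in which $\hat g_j=\phi$. By (5), each eigenvalue $\sigma$ of $\Sigma_i$ satisfies $4\sigma/(1+\sigma)^2\ge(\alpha/2k)^4$. The first term of (5) then bounds the mean. We obtain
$$\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I,\qquad|\mu_i|\le\kappa,\qquad\text{where }\kappa=(k/\epsilon)^C. \tag{12}$$

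**A Gaussian window.** For part (a), shrink these coordinates by the factor $\kappa\sqrt{2N}$. Then $\int|x|^2g_i\le1$ and $(2N\kappa^3)^{-1}I\preceq\Sigma_i\preceq I$.

The other components may have enormous moments, so we damp them. For any $g=\mathcal N(\mu,\Sigma)$,
$$e^{-|x|^2/2}g=\beta\,\mathcal N(a,A),\qquad a=(I+\Sigma)^{-1}\mu,\quad A=I-(I+\Sigma)^{-1},$$
with $0<\beta\le1$. The mean of $e^{|x|^2/2}$ under $\mathcal N(a,A)$ is $1/\beta$. Jensen's inequality therefore gives $|a|^2+\operatorname{tr}A\le2\log(1/\beta)$.

Form a configuration $\omega$ from the triples $(w_l\beta_l,a_l,A_l)$ of $f_\theta$, replacing those with $\beta_l<\tau$ by zeros. Form $\hat\omega$ from $\hat f$ in the same way. Both are configurations with $R=2\log(1/\tau)$.

The functions $|x|^4e^{-|x|^2/2}$ and $|x|^8e^{-|x|^2/2}$ are bounded by absolute constants. The first bound shows that the fourth moment tensors of $e^{-|x|^2/2}f_\theta$ and $e^{-|x|^2/2}\hat f$ differ by at most $C\tau$. The second, with the Cauchy–Schwarz inequality, shows that a discarded component contributes at most $Cw_l\sqrt{\beta_l}$. Hence
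$$\|M(\omega)-M(\hat\omega)\|\le C\sqrt\tau=:\eta.$$

Apply Proposition 1 with $\mathcal I=\{i\}$. By Jensen's inequality $\beta_i\ge e^{-1/2}$, so component $i$ is kept and $p_i\ge\alpha/2$. Also $|a_i|\le1$ and $0\preceq A_i\preceq I/2$. On this range the inverse formulas
$$\Sigma_i=(I-A_i)^{-1}-I,\qquad\mu_i=(I-A_i)^{-1}a_i$$
are Lipschitz with an absolute constant. By (6), within a cell,
$$\|g_i-g_i'\|_1\le CN\kappa^3\,kR\,\eta^{1/4}\alpha^{-1/2}.$$
This is at most $\epsilon/4$ for $\tau=(\epsilon/kN)^C$. The cost is $C(kN+k^2)\log(kN/\epsilon)$ for each heavy component. Summing over components and using (3) proves part (a). ∎

### 4.5 Arbitrarily Many Components: Proof of Theorem 3(b)

Suppose a multiple of a Gaussian lies almost entirely under $\hat f$. We show that its inverse covariance is close to an average of a few inverse covariances of $\hat f$, plus a matrix of small rank. We state this in coordinates where that Gaussian is standard.

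**Proposition 2** *Let $0<\alpha,\eta\le1$, and put $L=\log(k\sqrt{8/\alpha})$ and $\lambda=2L/\eta$. Suppose the mixture $\hat f$, with components $\hat g_j=\mathcal N(\hat\mu_j,\hat\Sigma_j)$, satisfies*
$$\int(\alpha\phi-\hat f)_+\le\frac\alpha8e^{-\lambda^2}.$$
*Then there are $s=\lceil36L/\eta^2\rceil$ indices $j_1,\dots,j_s$, possibly repeated, and symmetric matrices $G$ and $E$ such that*
$$I=\frac1s\sum_{t=1}^s\hat\Sigma_{j_t}^{-1}+G+E,\qquad\operatorname{rank}G\le\frac{CL^2}{\eta^2},\qquad\|E\|\le5\eta .$$

*Proof.* We test the hypothesis against perturbations of $\phi$. Let $\mathcal Z$ be the set of symmetric matrices with $\|Z\|\le\lambda$ and $\|Z\|_{\rm op}\le1/4$. Put $\phi_Z=\mathcal N(0,I+Z)$.

By hypothesis, the set $\{\hat f<\alpha\phi/2\}$ has $\phi$-probability at most $e^{-\lambda^2}/4$. Also $\int\phi_Z^2/\phi=\det(I-Z^2)^{-1/2}\le e^{\lambda^2}$. By the Cauchy–Schwarz inequality, that set has $\phi_Z$-probability at most $1/2$. Hence $\int\phi_Z(\hat f/\phi)^{1/2}\ge\sqrt{\alpha/8}$. So for every $Z\in\mathcal Z$ there is an index $j$ with
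$$\log\int\phi_Z\,(\hat g_j/\phi)^{1/2}\ge-L. \tag{13}$$

Put
$$F_j=(\hat\Sigma_j-I)(\hat\Sigma_j+I)^{-1},\qquad b_j=(I+\hat\Sigma_j)^{-1}\hat\mu_j,\qquad D_j=D(\hat g_j,\phi).$$
Then $\|F_j\|_{\rm op}<1$, and (5) gives $D_j\ge(\|F_j\|^2+|b_j|^2)/4$. Since $(\hat g_j\phi)^{1/2}=e^{-D_j}\mathcal N(b_j,I+F_j)$, a Gaussian integral shows that the left side of (13) equals
$$-D_j-\tfrac12\log\det(I-F_jZ)+\tfrac12b_j^TZ(I-F_jZ)^{-1}b_j .$$
The series for the logarithm gives $-\log\det(I-F_jZ)\le\langle F_j,Z\rangle+\|F_j\|^2/16$. The last term is at most $|b_j|^2/6$. So the whole expression is at most $\frac12\langle F_j,Z\rangle-\frac13D_j$, and (13) implies
$$\max_{Z\in\mathcal Z}\ \min_j\ \big[\tfrac13D_j-\tfrac12\langle F_j,Z\rangle\big]\le L.$$

The bracket is affine in $Z$, and $\mathcal Z$ is convex, compact and symmetric about $0$. The minimax theorem gives a probability vector $\pi$ whose average of the brackets is at most $L$ for every $Z$. With $\bar F=\sum_j\pi_jF_j$, it follows that
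$$\sum_j\pi_j\|F_j\|^2\le12L,\qquad\max_{Z\in\mathcal Z}\langle\bar F,Z\rangle\le2L=\lambda\eta. \tag{14}$$

**$\bar F$ is nearly of low rank.** Let $F_0$ be the part of the spectral decomposition of $\bar F$ with eigenvalues of modulus at most $\eta/(4\lambda)$. If $\|F_0\|>\eta$, then $Z=\lambda F_0/\|F_0\|$ lies in $\mathcal Z$ and violates (14). If there were $r=\lceil16\lambda^2\rceil$ other eigenvalues, we could violate (14) by giving $Z$ the eigenvalues $\pm\lambda/\sqrt r$, with matching signs, on their eigenvectors. So $\bar F$ is within $\eta$ of a matrix of rank at most $16\lambda^2$.

**Sampling.** Following Maurey's method [20], draw $j_1,\dots,j_s$ independently from $\pi$. By (14) and Markov's inequality, each of the following fails with probability at most $1/3$:
$$\Big\|\frac1s\sum_tF_{j_t}-\bar F\Big\|\le\eta,\qquad\frac1s\sum_t\|F_{j_t}\|^2\le36L.$$
Fix indices for which both hold.

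**Passing to inverse covariances.** We have the identity
$$\hat\Sigma_j^{-1}=I-2F_j+2F_j^2(I+F_j)^{-1}.$$
Average it over $j_1,\dots,j_s$. By the last two paragraphs, the average of $2F_j$ is within $4\eta$ of a matrix of rank at most $16\lambda^2$.

In the third term, separate the eigenvalues of $F_j$ below $-1/2$ from the rest. The former contribute a matrix of rank at most $4\|F_j\|^2$. The rest contribute a positive semidefinite matrix of trace at most $4\|F_j\|^2$. The average is therefore a matrix of rank at most $144Ls$ plus a positive semidefinite matrix of trace at most $144L$. The latter has at most $(144L/\eta)^2$ eigenvalues above $\eta^2/(144L)$, and its remaining part has Frobenius norm at most $\eta$. Collecting the low-rank parts and the small parts proves the proposition. ∎

*Proof of Theorem 3(b).* Take $\alpha=\epsilon/(16k)$, $\eta=c\epsilon$ and $\tau=\alpha e^{-\lambda^2}/8$. Make the two reductions of Section 4.4, and fix a heavy index $i$.

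By (11), Proposition 2 applies in coordinates where $g_i$ is standard. Split according to $j_1,\dots,j_s$, at cost $s\log k$. Now return to the coordinates of (12). Inverse covariances all transform by the same congruence, so
$$\Sigma_i^{-1}=Q+G+E,\qquad\operatorname{rank}G\le r:=\lceil CL^2/\eta^2\rceil,\qquad\|\Sigma_i^{1/2}E\,\Sigma_i^{1/2}\|\le5\eta .$$
The positive definite matrix $Q=\frac1s\sum_t\hat\Sigma_{j_t}^{-1}$ is the same throughout the cell.

Put $\Lambda=Q+G$. By (12), $(2\kappa)^{-1}I\preceq\Lambda\preceq2\kappa I$. By (6), $g_i$ is within $C\eta$ of $\mathcal N(\mu_i,\Lambda^{-1})$.

Since $Q=\Lambda-G$, at most $r$ eigenvalues of $Q$ exceed $2\kappa$. Let $Q_0$ be $Q$ with these eigenvalues set to zero. Then $\Lambda-Q_0$ has rank at most $2r$ and operator norm at most $2\kappa$. So
$$\Lambda=Q_0+\sum_{a=1}^{2r}\pm v_av_a^T,\qquad|v_a|\le\sqrt{2\kappa}.$$
Split according to the signs, and round $\mu_i$ and the $v_a$ to precision $\eta/(r\kappa^2)$. Within a cell, $\Lambda$ now varies by at most $C\eta/\kappa$. By (6), $g_i$ varies by at most $C\eta\le\epsilon/4$.

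The cost for one component is at most
$$(s+1)\log k+CrN\log(r\kappa/\eta)\le CN\epsilon^{-2}\log^3(k/\epsilon).$$
Moreover $\log(1/\tau)\le C\epsilon^{-2}\log^2(k/\epsilon)$. Summing over components and using (3) proves part (b). ∎

### 4.6 The Lower Bounds

All three lower bounds come from one lemma, applied to polynomials of degrees $0$, $2$ and $1$. Let $P_0$ be the law under which $x\sim\phi$ and $y$ is an independent fair sign. Put $\gamma=100\epsilon$.

**Lemma 3** *Let $e_1,\dots,e_d$ be polynomials of degree at most $2$, orthonormal in $L^2(\phi)$. For $s\in\{-1,1\}^d$ put $\psi_s=d^{-1/2}\sum_as_ae_a$. Suppose that for every $s$ there is a model $P_s$ with $t\le k$ components and covariance eigenvalues in $[1/2,2]$ such that*
$$\frac{dP_s}{dP_0}=1+\gamma\,y\,\psi_s(x)+r_s(x,y),\qquad\|r_s\|_{L^2(P_0)}\le\frac\gamma{100}.$$
*Suppose also that the law of $x$ under $P_s$ has $\chi^2$-divergence at most $\chi$ from $\phi$. Then*
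$$2\gamma^2m^*(n)+\chi n\ge\frac{kd}{1600\,t}.$$
*If $\chi=0$, this also holds for $n=\infty$, with the term $\chi n$ omitted.*

*Proof.* Let $J=\lfloor k/t\rfloor\ge k/(2t)$, and suppose $2\gamma^2m+\chi n\le Jd/800$. Draw $s_1,\dots,s_J$ independently and uniformly. Form an equal mixture of translates of $P_{s_1},\dots,P_{s_J}$, which we call blocks, with fixed centers far apart. We tell the learner the block of every training and test point, which can only help it. Its output is then one rule $h_b:\mathbb R^N\to\{-1,1\}$ for each block.

Under $P_s$, a rule $h$ has error $(1-\mathbb E\,yh(x))/2$, and $\mathbb E\,yh(x)$ is within $\gamma/100$ of $\gamma\langle\psi_s,h\rangle$, the inner product being that of $L^2(\phi)$. Gaussian hypercontractivity gives $\|\psi_s\|_{L^4(\phi)}\le3$, and Hölder's inequality then gives $\|\psi_s\|_{L^1(\phi)}\ge1/9$. So the best rule in each block has $\mathbb E\,yh(x)\ge\gamma/10$.

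Let $\iota$ be the mutual information between $(s_b)$ and the data. Relative entropy is at most $\chi^2$-divergence, so comparison with $P_0$ gives $\iota\le2\gamma^2m+\chi n$.

For fixed rules, $T=J^{-1}\sum_b\langle\psi_{s_b},h_b\rangle$ is a sum of independent random signs with fixed coefficients. By Bessel's inequality, the squares of the coefficients add up to at most $1/(Jd)$. For the learner's rules, the Donsker–Varadhan inequality (used as in [21]) therefore gives $u\,\mathbb ET\le\iota+u^2/(2Jd)$ for all $u>0$. Hence
$$\mathbb ET\le\sqrt{2\iota/(Jd)}\le1/20.$$

So the learner's average value of $\mathbb E\,yh(x)$ is at most $0.06\gamma$. Its expected error exceeds that of the best rule that is told the block by at least $0.02\gamma=2\epsilon$. As the centers move apart, the Bayes error of the mixture tends to the error of that best rule, uniformly over the finitely many $(s_b)$. Thus (1) fails for some model.

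If $\chi=0$, the mixture density does not depend on $(s_b)$, and revealing it changes nothing. ∎

**Degree 0: unknown class weights.** Take $d=1$ and $e_1=1$. Use two copies of $\phi$, with labels $\pm1$ and weights $(1\pm\gamma s)/2$. Then $r_s=0$ and $\chi=0$, so $m^*(\infty)\ge ck/\epsilon^2$.

**Degree 2: unknown covariances.** Take the $d=\binom N2$ polynomials $x_ax_b$ with $a<b$. Let $V_s$ be the symmetric matrix with $x^TV_sx=2\psi_s(x)$, so that $\|V_s\|^2=2$. Let $y$ be a fair sign and $x\sim\mathcal N(0,I+\gamma yV_s)$.

Then $\mathbb E\,y\psi_s(x)=\gamma$, so $\gamma y\psi_s$ is the projection of $dP_s/dP_0-1$ onto $y\psi_s$. Also
$$\chi^2(P_s\,\|\,P_0)=\det(I-\gamma^2V_s^2)^{-1/2}-1=\gamma^2+O(\gamma^4).$$
Hence $\|r_s\|_{L^2(P_0)}^2\le C\gamma^4$. Averaging over $y$ removes the term $\gamma y\psi_s$, so $\chi\le C\gamma^4$. Lemma 3 with $t=2$ gives $2\gamma^2m^*(n)+C\gamma^4n\ge ckN^2$. This completes the proof of Theorem 1. ∎

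**Degree 1: unknown means.** Put $\ell=\log n/\log(1/\epsilon)\le k$. Let $t$ be the smallest even integer that is at least $\max(2,\ell/2)$. Then $t\le k$, $t\le2+\ell/2$ and $n\le\epsilon^{-2t}$.

Let $\xi$ be distributed according to the $t$-point Gaussian quadrature rule for the standard normal law. Let $h_j$ be the orthonormal Hermite polynomials. We use three classical facts [22, Chapters 22 and 25]:

- $\xi$ is symmetric, never zero for even $t$, and $\mathbb Eh_j(\xi)=0$ for $1\le j<2t$;
- every even moment of $\xi$ is at most the corresponding normal moment, by the sign of the quadrature remainder;
- $|h_j(u)|\le1.09\,e^{u^2/4}$ for all $j$ and $u$ (Cramér's inequality).

From $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$ we get $\mathbb E|\xi|\ge1/\sqrt3$. We also get $\mathbb Ee^{\xi^2/4}\le\sqrt2$.

Take $d=N$ and $e_a=x_a$. Put $v=s/\sqrt N$ and $\sigma=\gamma/\mathbb E|\xi|\le\sqrt3\,\gamma$. Define the $t$-component model $P_s$ by
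$$y=\operatorname{sign}\xi,\qquad x\sim\mathcal N(\sigma\xi v,\ I-\sigma^2vv^T).$$
Mehler's formula gives
$$\frac{dP_s}{dP_0}=\sum_{j\ge0}\sigma^j\,\mathbb E[h_j(\xi)\mid y]\,h_j(v^Tx).$$
By symmetry and Cramér's inequality, $|\mathbb E[h_j(\xi)\mid y]|\le2$. The terms $j=0$ and $j=1$ add up to $1+\gamma y\psi_s$, and the rest has squared norm at most $8\sigma^4$. In the law of $x$ alone, the terms with $1\le j<2t$ vanish. So for small $\epsilon$,
$$\chi\le8\sigma^{4t}\le\epsilon^{3t},\qquad\chi n\le\epsilon^t\le\frac{kN}{3200\,t}.$$
Lemma 3 now gives $m^*(n)\ge c\,kN/(t\epsilon^2)$, which is Theorem 4. ∎

## 5 CONCLUSIONS

For $B<\infty$ and $k\le\sqrt N$, Theorems 2 and 4 give
$$\frac{c\,kN}{\epsilon^2\log n}\ \le\ m^*(n)\ \le\ \frac{C\,kN}{\epsilon^2}\log\frac{kB}\epsilon\qquad\text{whenever}\qquad N^2\Big(\frac{kB\log N}{\epsilon}\Big)^C\le n\le\epsilon^{-k}.$$
This range is nonempty once $k\ge C\log(NB)$. For fixed $\epsilon$, Theorems 3(b) and 4 give the same answer $kN$, up to logarithmic factors, at quasi-polynomial $n$. That statement needs no assumption on the covariances and holds for every $k$ above a constant multiple of $\log N$, the constant depending on $\epsilon$.

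A labeled example thus has two very different prices. While the label count falls from $kN^2/\epsilon^2$ to about $kN/\epsilon^2$, each label saved costs on average a number of unlabeled examples that is polynomial in $kB/\epsilon$ and only polylogarithmic in $N$. To go on to $kN/(t\epsilon^2)$ labels, for $C\le t\le k$, takes at least $\epsilon^{-ct}$ unlabeled examples.

The results also measure the side information assumed in [1]. When the covariances are known to be the identity, the second moment reveals the span of the means. When they are unknown, a slight narrowing of the components can hide a direction of the means from all low moments. The family is still identifiable, but the learner must find those directions from labels.

Several questions remain open. We do not know whether about $kN/\epsilon^2$ labels and polynomially many unlabeled examples suffice for all $k$ and all covariances at once. Our upper and lower bounds differ by a factor of about $\log n$, which matters when $n$ is nearly exponential in $k$. We have not tried to optimize the exponent $C$ in the unlabeled sample size. Finally, Algorithm L is an exhaustive search, and we make no claim about computational efficiency.
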